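# Optimal control of two-scale Markov jump processes from partial molecule counts: asymptotic analysis and applications to chemical reaction systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reaction network in which some species have of order $N$ molecules and the others of order one is usually replaced, for large $N$, by a piecewise deterministic process. We ask what this reduction does to an optimal control problem in which the controller chooses among finitely many controls at fixed stages and sees only how the counts of some species have changed. The optimal cost need not converge to that of the reduced model, even for a birth-death process with unknown rates.

We prove that the optimal cost and the optimal filter nevertheless converge, and we identify their limits. The main assumptions are real analytic rates, as in mass-action kinetics, positive densities of the abundant species, and fast reactions that move the low-copy species within finite irreducible classes. No observation noise or observability condition is needed. In the limit the counts carry exactly three pieces of information: the densities, the part of the Gaussian fluctuation that is normal to the manifold of possible densities, and the residues of the counts modulo all integers. Gaussian measurement errors whose size tends to infinity remove the third piece, and errors much larger than $\sqrt N$ remove the second as well. For rates that are only $C^\infty$, the optimal cost can fail to converge.

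## 1. Introduction

Markov jump processes are the standard stochastic model of chemical reactions, gene expression and interacting populations. Their state spaces are usually too large for dynamic programming, so controls are designed on a reduced model. If all species are abundant, this model is the reaction rate equation. If some species, such as genes or enzymes, are present in few copies, it is a piecewise deterministic process in which the fast reactions have been averaged [1, 5, 11].

Zhang, Hartmann and von Kleist [19] justified this practice when all species are abundant and the state is fully observed. They proved that the optimal cost converges to that of the rate equation when the controls are switched at fixed stages. Among the problems they left open are networks whose species have different scaling orders, and controllers that do not observe the whole state. In applications the two occur together: one counts an abundant species in order to learn about a hidden gene state or an unknown rate constant.

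This combination is not a matter of weak convergence. A count of order $N$ has many digits, and the limiting process describes only the leading ones. The other digits contribute nothing to the state in the limit, but they can still inform the controller. For example, the rate equation of a birth-death process depends only on the difference of the two rates, whereas the size of the fluctuations depends on their sum. The problem is to find all information of this kind and to prove that there is no more.

We solve this problem for networks with two abundance scales, $1$ and $N$, and a finite control set. We assume analytic rates, positive densities, finite irreducible classes for the fast dynamics of the low-copy species, a prior density for unknown parameters, bounded continuous costs and no explosion. Along a given history of slow reactions, the vector of observed counts is approximately $Nm+\sqrt N\zeta$ with $\zeta$ Gaussian. We show that observing it is asymptotically equivalent to observing

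1. the vector $m$;
2. the projection of $\zeta$ orthogonal to all directions in which the unknown parameters and the hidden reaction times can move $m$;
3. the residues, modulo every integer, of a uniformly distributed point of a lattice coset determined by the stoichiometry and the history.

The optimal filter converges to the filter for this triple (Theorem 3.2). The optimal cost converges to that of the limiting process controlled on the basis of this triple, on a finite time-horizon (Theorem 3.3) and with discounting on an infinite one (Theorem 3.5). Theorem 3.2 also gives a necessary and sufficient condition for the filter of the usual reduced model to be correct, and Theorem 3.6 determines what survives measurement errors. Examples show that neither the second nor the third component can be omitted, and that analyticity cannot be weakened to smoothness.

### Related work

The closest result on filtering is due to Fang, Gupta and Khammash [8]. They prove that the filter of a multiscale network converges to that of its reduced model when the scaled state is observed in Gaussian noise of order one. Such noise hides the finer scales studied here. Noise-free observation of a fixed jump process is treated in [4, 17], and partially observed control of piecewise deterministic processes in [3]. It is known that weak convergence alone does not imply convergence of conditional expectations or of optimal costs [9, 13].

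That fluctuations reveal parameters which the mean does not was emphasized by Munsky, Trinh and Khammash [15]. Small-noise Bayesian estimation in nonidentifiable models is studied in [10]. Our projection of $\zeta$ is a nonlinear counterpart of the removal of mean effects in restricted maximum likelihood [16].

The proofs use several known ideas. The central limit theorem with averaging follows Kang, Kurtz and Popovic [12]. Upgrading a weak limit to a local limit by estimating the effect of shifts goes back at least to [6]; see also [2, 18]. The convergence of $\sigma$-fields that we establish is that of Kudō [14].

### Outline

Section 2 introduces the control problem and its limit. Section 3 contains the theorems and their proofs, and Section 4 the examples. Section 5 lists what remains open. Two technical lemmas are proved in Appendix A.

## 2. Mathematical setup

We write $\mathcal L(Y)$ for the law of $Y$, and $\|\mu\|=\sup_{|f|\le1}\int f\,d\mu$ for the total variation norm.

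### 2.1. Controlled Markov jump processes

**Jump rates.** The state is $X^N=(x^N,y^N)\in\mathbb N^n\times\mathbb Y$, where $\mathbb Y\subseteq\mathbb N^{n'}$. The vector $x^N$ counts the abundant species, $z^N=x^N/N$ is their density, and $y^N$ counts the low-copy species. The rates depend on a control $\nu$ in a finite set $\mathcal A$ and on a hidden parameter $\theta$ in an open set $\Theta\subseteq\mathbb R^p$. The cases $n'=0$ and $p=0$ are allowed.

There are finitely many reactions, and reaction $k$ adds $(l_k,l_k')$ to the state. A *fast* reaction has rate $N\lambda_k^{\nu,N}(z,y,\theta)$, and a *slow* reaction has rate $\lambda_k^{\nu,N}(z,y,\theta)$. A rate vanishes if the jump would leave the state space.

**Controls and observations.** Fix stages $0=t_0<\dots<t_K=T$. The control $\nu_j$ is selected at $t_j$ and acts on $[t_j,t_{j+1})$. Each $\nu$ comes with an integer $d\times(n+n')$ matrix $C^\nu$, and at $t_j$ the controller observes
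$$O_j^N=C^{\nu_{j-1}}\big(X^N(t_j)-X^N(0)\big)\in\mathbb Z^d .$$
If the measured quantities are known at time $0$, this is the same as counting them at $t_j$. The dependence on $\nu$ lets the controller decide whether and what to measure. A *policy* $\gamma$ selects $\nu_j$ as a measurable function of $\nu_0,\dots,\nu_{j-1}$ and $O^N_1,\dots,O^N_j$.

**Cost functional.** With $S^N(t)=(z^N(t),y^N(t),\theta)$, put
$$G^N=\sum_{j=0}^{K-1}\Big(r(S^N(t_j),\nu_j)+\int_{t_j}^{t_{j+1}}\phi(S^N(t),\nu_j)\,dt\Big)+\psi(S^N(T)).\tag{2.1}$$
The cost of a policy is $J_N(\gamma)=\mathbf E^\gamma G^N$, and the value is $U_N=\inf_\gamma J_N(\gamma)$.

### 2.2. Limiting process and underlying assumptions

Let $\Omega=(0,\infty)^n$.

**Assumption 1.** For each $k,\nu,y$, one of the following holds. Either $\lambda_k^{\nu,N}(\cdot,y,\cdot)=0$ for all $N$, and we put $\lambda_k^\nu(\cdot,y,\cdot)=0$. Or $\lambda_k^{\nu,N}=\lambda_k^\nu+O(1/N)$ locally uniformly on $\Omega\times\Theta$, where $\lambda_k^\nu(\cdot,y,\cdot)$ is positive and real analytic.

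This covers mass-action, Michaelis–Menten and Hill kinetics. For each $\nu$, draw an edge from $y$ to $y+l_k'$, labelled $l_k$, for every fast reaction $k$ with $\lambda_k^\nu(\cdot,y,\cdot)>0$. Loops and multiple edges are allowed.

**Assumption 2.** For each $\nu$, this graph is a disjoint union of finite strongly connected graphs, called *classes*.

The assumption is automatic if no fast reaction changes $y$. Fix $\nu$, $\theta$ and a class, and omit them from the notation. The generator
$$\mathcal M_zg(y)=\sum_{k\text{ fast}}\lambda_k(z,y)\big(g(y+l_k')-g(y)\big)$$
has a positive stationary law $\pi(\cdot\,|z)$ on the class. Define
$$f(z,y)=\sum_{k\text{ fast}}\lambda_k(z,y)\,l_k,\qquad F(z)=\sum_y\pi(y|z)f(z,y).$$
Let $g(z,\cdot)$ be the solution of $\mathcal M_zg=F-f$ with $\pi$-mean zero, and put
$$B(z)=\sum_y\pi(y|z)\sum_{k\text{ fast}}\lambda_k(z,y)\big(l_k+g(z,y+l_k')-g(z,y)\big)^{\otimes2}.$$
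All these functions are analytic in $(z,\theta)$.

The *limiting process* evolves as follows. At $t_j$, the current class is the class of $y(t_j)$ under $\nu_j$. The density solves $\dot z=F(z)$. For each $y$ in the current class, the slow reaction $k$ fires from $y$ at rate $\pi(y|z)\lambda_k(z,y)$. It leaves $z$ unchanged and replaces the class by that of $y+l_k'$. At the end of the stage, $y(t_{j+1})$ is drawn from $\pi(\cdot\,|z(t_{j+1}))$.

**Assumption 3.** The pair $(\theta,y^N(0))=(\theta,y(0))$ has a density $p_0$, independent of $N$, with respect to Lebesgue measure times counting measure. Moreover $x^N(0)=\lfloor Nz(0)\rfloor$, where $z(0)\in\Omega$ is a function of $(\theta,y(0))$ that is analytic in $\theta$. The solutions of $\dot z=F(z)$ stay in $\Omega$ for all positive times, and neither $X^N$ nor the limiting process explodes.

**Assumption 4.** The functions $r,\phi,\psi$ are bounded and continuous.

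### 2.3. Limiting observations

Fix a control sequence $u=(\nu_0,\dots,\nu_{j-1})$ and write $O^N=(O^N_1,\dots,O^N_j)\in\mathbb Z^{dj}$.

**Histories.** The *history* of the limiting process up to $t_j$ is a pair $H=(\sigma,\vartheta)$. The *type* $\sigma$ records $y(t_0),\dots,y(t_j)$ and, for each stage, the ordered list of slow reactions together with the values of $y$ from which they fire. The vector $\vartheta$ consists of $\theta$ and the times of the slow reactions.

There are countably many possible types. Given $\sigma$, the vector $\vartheta$ has a density on an open set $\mathcal D_\sigma$, the product of $\Theta$ and some open simplices. The history $H^N$ of $X^N$ is defined in the same way.

A history determines the path $z(\cdot)=z(\cdot\,;H)$. For $j=K$ it determines the limiting cost $G(H)$, which is (2.1) along the limiting process with $\phi$ averaged under $\pi$.

**Densities.** Put
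$$m=\Phi_\sigma(\vartheta)=\Big(C^{\nu_{i-1}}\big(z(t_i)-z(0),\,0\big)\Big)_{1\le i\le j}\in\mathbb R^{dj}.$$
The map $\Phi_\sigma$ is built from analytic flows and is therefore analytic. On each connected component of $\mathcal D_\sigma$, its rank is maximal outside the zero set of a nonzero analytic function. Hence its rank is locally constant almost everywhere.

**Fluctuations.** Given $H$, let $V$ solve
$$dV=DF(z(t))V\,dt+B(z(t))^{1/2}\,dW,\qquad V(0)=0,\tag{2.2}$$
where $W$ is an independent Brownian motion and $F,B$ belong to the current control and class. Put
$$\zeta=\big(C^{\nu_{i-1}}(V(t_i),0)\big)_{1\le i\le j},\qquad \xi=\Pi\zeta ,$$
where $\Pi$ is the orthogonal projection onto the orthogonal complement of the range of $D\Phi_\sigma(\vartheta)$.

**Residues.** For a class $c$, let $L_c\subseteq\mathbb Z^n$ be the group generated by the sums of labels along closed directed paths. The endpoints of any directed path in $c$ determine its label sum modulo $L_c$, as one sees by appending a fixed return path.

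The stages and the slow reaction times cut $[0,t_j]$ into intervals. The type specifies the class on each interval and the values of $y$ at both ends. It therefore confines the increment of $x^N$ inside that interval to a coset of $L_c$. As these increments range independently over their cosets, $O^N$ ranges over a coset
$$\Gamma_\sigma=a_\sigma+\Lambda_\sigma$$
of a subgroup $\Lambda_\sigma\subseteq\mathbb Z^{dj}$. Let $E_\sigma$ be the real span of $\Lambda_\sigma$.

Let $\widehat{\mathbb Z}\supset\mathbb Z$ be the ring of compatible systems of residues modulo all positive integers. Given $\sigma$, let $\rho\in\widehat{\mathbb Z}^{dj}$ be independent of $(\vartheta,\zeta)$ and such that, for every $q$, the residue $\rho\bmod q$ is uniform on $\Gamma_\sigma\bmod q$.

**Limiting control value.** The limiting observation at $t_j$ is
$$\Xi=\Xi_j=(m,\xi,\rho).$$
Restricting $(H,\zeta,\rho)$ to $[0,t_i]$ gives the corresponding variables for $(\nu_0,\dots,\nu_{i-1})$. We can therefore consider policies that select $\nu_j$ as a function of the earlier controls and $\Xi_1,\dots,\Xi_j$. Let $\widetilde U$ be the infimum of $\mathbf E\,G(H)$ over these policies.

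In the usual *reduced model*, the controller sees only $m$ and those entries of the observation that involve no abundant species. Call this information $o$, and the corresponding value $\overline U$. The entries just mentioned are constant on $\Gamma_\sigma$ and equal the corresponding entries of $\rho$. Thus $o$ is a function of $H$ and also a function of $\Xi$, and $\widetilde U\le\overline U$.

## 3. Asymptotic analysis of the optimal control problem

We first approximate the counts in total variation by an explicit function of $(H,\zeta,\rho)$. We then determine the limit of the information which this function carries. The control problems follow by dynamic programming.

### 3.1. Approximation of the counts in total variation

Fix $u$ as in Section 2.3. The residue $\rho$ almost surely determines the affine space $a_\sigma+E_\sigma$. Indeed, let $b$ be an integer vector. If $b\perp E_\sigma$, then $b\cdot\rho=b\cdot a_\sigma\in\mathbb Z$. Otherwise the law of $b\cdot\rho$ has no atoms, so $b\cdot\rho\notin\mathbb Z$ almost surely.

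Call a coordinate *free* if, on $a_\sigma+E_\sigma$, it is not an affine function of the preceding coordinates. The free coordinates parametrize this space. Let $q_N$ be the largest factorial not exceeding $N^{1/4}$. For $w\in\mathbb R^{dj}$, let $R_N(w,\rho)$ be the point of $a_\sigma+E_\sigma$ whose $i$th coordinate, for each free $i$, is the integer in $[w_i,w_i+q_N)$ congruent to $\rho_i$ modulo $q_N$. This point depends only on $w$ and $\rho$.

For fixed $\sigma$, all large $N$, $w\in E_\sigma$ and $v\in\Lambda_\sigma$, we have
$$R_N(w,\rho)\in\Gamma_\sigma,\qquad R_N(w,\rho)=w+O(q_N),\qquad R_N(w+v,\rho+v)=R_N(w,\rho)+v .\tag{3.1}$$
The last two properties are immediate. For the first, project $\Lambda_\sigma$ onto the $e$ free coordinates. Its image has a finite index $k$ in $\mathbb Z^e$. Choose $a\in\Gamma_\sigma$ with $a\equiv\rho \pmod{q_N}$. Once $k$ divides $q_N$, we get $R_N(w,\rho)-a\in(q_N/k)\Lambda_\sigma$. This also shows that, for each $q$, $R_N(w,\rho)\equiv\rho\pmod q$ for all large $N$.

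Define
$$\widetilde O^N=R_N\big(Nm+\sqrt N\zeta,\ \rho\big).$$
The construction is causal: the first $i$ blocks of $\widetilde O^N$ form the corresponding vector for $(\nu_0,\dots,\nu_{i-1})$.

**Theorem 3.1.** *Suppose Assumptions 1–4 hold. Given $H$, the vector $m$ lies in $E_\sigma$, and $\zeta$ is a nondegenerate Gaussian vector in $E_\sigma$. Moreover,*
$$\big\|\mathcal L(H^N,O^N)-\mathcal L(H,\widetilde O^N)\big\|\to0 .$$
*Finally, $\sup_{t\le t_j}|z^N(t)-z(t;H^N)|\to0$ in probability and, if $j=K$, $\mathbf E|G^N-G(H^N)|\to0$.*

*Proof.* Fix a history $H$. Let $0=\tau_0<\dots<\tau_b=t_j$ be its stages and slow reaction times. Let $c_i$ be the class on $[\tau_{i-1},\tau_i)$, and let $y_i'$ be the value of $y$ which $H$ prescribes just before $\tau_i$.

Define a process $\bar X^N=(\bar x^N,\bar y^N)$, with $\bar z^N=\bar x^N/N$, as follows. It starts from $X^N(0)$ and performs only fast reactions inside the intervals. At $\tau_i$, we set $\bar y^N$ to the value prescribed at that time, and we add $l_k$ to $\bar x^N$ if the slow reaction $k$ is prescribed. Put
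$$D_i=\bar x^N(\tau_i-)-\bar x^N(\tau_{i-1}),\qquad Y_i=\bar y^N(\tau_i-),\qquad \mathcal E_N=\{Y_i=y_i'\text{ for all }i\}.$$

Choose a compact neighborhood $\mathcal K\subset\Omega$ of the path $z(\cdot)$. In steps 1–4, $\bar X^N$ uses the rates $N\lambda_k$. We modify the nonzero $\lambda_k$ outside $\mathcal K$ so that, on $\mathbb R^n$, they are bounded, bounded away from zero and smooth with bounded derivatives. Only finitely many values of $y$ are involved. Constants may depend on $H$.

We use one consequence of Girsanov's formula and Pinsker's inequality. Suppose two jump processes have the same initial state and the same finitely many jump types, with rates $N\mu_k$ and $N\mu_k'$. Suppose $\mu_k$ and $\mu_k'$ are bounded, vanish on the same set and are bounded away from zero elsewhere. Then their path laws satisfy
$$\|P-P'\|^2\le CN\,\mathbf E_P\int\sum_k|\mu_k-\mu_k'|^2\,dt .\tag{3.2}$$

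**1. Gaussian fluctuations.** Consider one interval. Put $V^N=\sqrt N(\bar z^N-z)$, and start from deterministic states for which $V^N(\tau_{i-1})$ converges. The generator applied to $x+g(x/N,y)$ equals
$$N(f+\mathcal M_zg)+O(1)=NF+O(1).$$
Hence
$$V^N(t)=V^N(\tau_{i-1})+\int_{\tau_{i-1}}^t\sqrt N\big(F(\bar z^N)-F(z)\big)ds+M^N(t)+O(N^{-1/2}),\tag{3.3}$$
where the martingale $M^N$ has jumps of size $O(N^{-1/2})$ and bounded predictable quadratic variation. The inequalities of Doob and Gronwall give
$$\mathbf E\sup_t|V^N(t)|^2\le C\big(1+|V^N(\tau_{i-1})|^2\big).\tag{3.4}$$

Let $\chi(z,y)$ be smooth and bounded with bounded derivatives, and let $\bar\chi(z)$ be its $\pi$-average. Solve $\mathcal M_zg_\chi=\bar\chi-\chi$ and apply Dynkin's formula to $g_\chi/N$. The martingale term is $O(N^{-1/2})$ in $L^2$, so
$$\int\chi(\bar z^N,\bar y^N)\,ds\to\int\bar\chi(z)\,ds\quad\text{in probability}\tag{3.5}$$
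on every subinterval. By approximation, this holds for all bounded continuous $\chi$.

In particular, the predictable quadratic variation of $M^N$ converges to $\int B(z)\,ds$. Since the jumps tend to zero uniformly, the martingale central limit theorem [7, Theorem 7.1.4] shows that $M^N$ converges to the Gaussian martingale with this covariance. By (3.4) we may linearize $F$ in (3.3). Thus $V^N$ converges in law to the solution of the equation in (2.2) with the limiting initial value.

**2. The low-copy species at the endpoints.** On the last $N^{-2/3}$ time units of the interval, replace $\bar z^N$ in the rates by the constant $z(\tau_i)$. By (3.2) and (3.4), this changes the law by $o(1)$. On this window, $\bar y^N$ is then an irreducible finite Markov chain run for a time $N^{1/3}$. Its final value has law $\pi(\cdot\,|z(\tau_i))+o(1)$, uniformly in the past. Meanwhile $V^N$ changes by $o(1)$ in probability.

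So $Y_i$ and $V^N(\tau_i)$ are asymptotically independent. This holds for every convergent sequence of initial values, and $\bar y^N$ is reset at each $\tau_i$. The Markov property therefore lets us combine the intervals. We obtain
$$\mathbf P(\mathcal E_N)\to\prod_i\pi(y_i'|z(\tau_i))>0,\tag{3.6}$$
and, conditionally on $\mathcal E_N$, the vector $(V^N(\tau_i))_i$ converges in law to $(V(\tau_i))_i$.

**3. Shifts.** Let $v_N\in L_{c_i}$ with $|v_N|=o(\sqrt N)$. We claim that adding $v_N$ to $D_i$ changes the joint law of $(D_1,Y_1,\dots,D_b,Y_b)$ by $o(1)$.

This law is a product of transition kernels, one for each interval. The shift moves the starting point of every later interval by $v_N$. By (3.2), each later kernel changes by $O(|v_N|/\sqrt N)$. By tightness, it remains to show that
$$\|\mathcal L(D_i+v_N,Y_i)-\mathcal L(D_i,Y_i)\|\to0,\tag{3.7}$$
uniformly for $V^N(\tau_{i-1})$ in a bounded set.

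Choose $\delta_N\to0$ with $N\delta_N/(1+|v_N|^2)\to\infty$. On the last $\delta_N$ time units, replace $\bar z^N(t)$ in the rates by $z(t)$. This changes the law by $O(\sqrt{\delta_N})$. Cut the window into $J=\lfloor N\delta_N\rfloor$ equal cells. Condition on the path before the window and on $\bar y^N$ at the cell endpoints. The increments of $\bar x^N$ over the cells are then independent.

Let $v\neq0$ be the label sum of a closed directed path in $c_i$. Any two vertices are joined by a directed path through its base point, and by the same path with the closed path inserted. In each cell, both paths have conditional probability at least some $\epsilon_0>0$ independent of $N$. Each cell increment is therefore a mixture in which one component, of weight $2\epsilon_0$, is a constant plus $v$ times a fair coin.

Given all randomness except these coins, $D_i$ is a constant plus $v\,\mathrm{Bin}(J',1/2)$, where $J'\sim\mathrm{Bin}(J,2\epsilon_0)$. Shifting by $v$ thus changes the law of $(D_i,Y_i)$ by at most $C\,\mathbf E(1+J')^{-1/2}\le C'J^{-1/2}$.

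Finitely many such $v$ generate $L_{c_i}$, and $v_N$ is a sum of $O(|v_N|)$ of them and their negatives. The triangle inequality gives the bound $O(|v_N|J^{-1/2})=o(1)$, which proves (3.7).

**4. The local limit.** Let $\bar O^N$ be the observation vector of $\bar X^N$ conditioned on $\mathcal E_N$. It lies in $\Gamma_\sigma$. By steps 1 and 2, $(\bar O^N-Nm)/\sqrt N$ converges in law to $\zeta$. Hence $m$ and $\zeta$ lie in $E_\sigma$.

Every $v\in\Lambda_\sigma$ is produced by shifts of the $D_i$ of size $O(|v|)$. By step 3 and (3.6), the sequence $\bar O^N$ has property (A.1) of Lemma A.1. The first part of that lemma shows that $\zeta$ is nondegenerate in $E_\sigma$.

Given $H$, the sequence $\widetilde O^N$ has the same Gaussian limit, by (3.1). It also has property (A.1). This follows from the last identity in (3.1), because $\rho+v$ has the same law as $\rho$, and $\zeta$ has a density on $E_\sigma$. The second part of the lemma gives
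$$\|\mathcal L(\bar O^N)-\mathcal L(\widetilde O^N\mid H)\|\to0 .\tag{3.8}$$

**5. Removing the conditioning.** Now let $\bar X^N$ use the true rates $N\lambda_k^N$ inside $\mathcal K$. By (3.2), its law changes by $O(N^{-1/2})$, and it stays in $\mathcal K$ with probability tending to one.

Write the joint law of $(H^N,X^N)$ on each type as $\mu_N(H,\cdot)\,d\vartheta$. On paths that stay in $\mathcal K$, the likelihood formula for jump processes gives
$$\mu_N(H,\cdot)=p_0(\theta,y(0))\,\mathbf E\big[w_N\mathbf 1_{\mathcal E_N};\ \bar X^N\in\cdot\,\big],$$
where
$$w_N=\prod_i\lambda_{k_i}^N\big(\bar z^N(\tau_i-),y_i'\big)\,\exp\Big(-\int_0^{t_j}\sum_{k\text{ slow}}\lambda_k^N(\bar z^N,\bar y^N)\,dt\Big).$$
The product runs over the slow reactions $k_i$ of $H$. On these paths $w_N$ is bounded, and by (3.5) it converges in probability to a constant $w$. The density of the limiting history is exactly
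$$p(H)=p_0(\theta,y(0))\,w\prod_i\pi(y_i'|z(\tau_i)).$$

Let $\mu_N^O(H,\cdot)$ be the image of $\mu_N(H,\cdot)$ under the observation map. By (3.6) and (3.8), the positive part of
$$p(H)\,\mathcal L(\widetilde O^N\mid H)-\mu_N^O(H,\cdot)$$
has mass tending to zero for each $H$. This mass is at most $p(H)$. We integrate over $\vartheta$, sum over $\sigma$ and use dominated convergence. Since both joint laws have total mass one, their distance tends to zero.

The same argument applies if we keep only the paths whose density and cost are within $\epsilon$ of $z(\cdot\,;H)$ and $G(H)$. By (3.4) and (3.5), this restriction has probability tending to one under $\bar X^N$. This proves the last assertion. ∎

### 3.2. Convergence of the filter

The vector $\widetilde O^N$ is built from all of $\zeta$. The next theorem shows that only $\xi$ can be extracted from it.

**Theorem 3.2.** *Suppose Assumptions 1–4 hold, and fix $u$.*

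1. *For every bounded measurable $\varphi=\varphi(H,\zeta,\rho)$,*
$$\mathbf E[\varphi\mid\widetilde O^N]\to\mathbf E[\varphi\mid\Xi]\quad\text{in }L^1 .\tag{3.9}$$
2. *The jump processes can be coupled with $(H,\zeta,\rho)$ so that $\mathbf P(H^N\ne H)\to0$ and, for every bounded measurable $\varphi$,*
$$\mathbf E[\varphi(H^N)\mid O^N]\to\mathbf E[\varphi(H)\mid\Xi]\quad\text{in }L^1 .$$
3. *This limit equals the filter $\mathbf E[\varphi(H)\mid o]$ of the reduced model for all $\varphi$ if and only if $\operatorname{Cov}(\xi\mid H)$ and $\Gamma_\sigma$ are almost surely functions of $o$.*

*Proof.* **1.** Call a random variable *recoverable* if it is a limit in probability of functions of $\widetilde O^N$, where the functions may depend on $N$. Continuous functions of finitely many recoverable variables are recoverable. So are limits in probability of recoverable variables, by a diagonal argument. By the monotone class theorem, every Borel function of countably many recoverable variables is recoverable.

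We first show that $\Xi$ is recoverable. This is clear for $m=\lim\widetilde O^N/N$ and for each $\rho\bmod q$.

For $\xi$, use the constant rank theorem to cover almost all histories, of all types, by countably many charts. On the $k$th chart, $\Phi_\sigma$ is a submersion onto an embedded submanifold $M_k\subset\mathbb R^{dj}$. Among the manifolds containing $m$, take those of least dimension, and let $i(m)$ be the smallest of their indices.

On the $k$th chart, the law of $m$ is absolutely continuous with respect to the volume on $M_k$. Manifolds of lower dimension are null for this volume, so $\dim M_{i(m)}=\dim M_k$ almost surely. Two submanifolds of equal dimension have the same tangent space at every density point of their intersection, and hence almost everywhere on it. Consequently,
$$\operatorname{range}D\Phi_\sigma(\vartheta)=T_mM_{i(m)}\quad\text{almost surely}.\tag{3.10}$$
In particular, $\Pi$ is a function of $m$.

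Let $P_i$ be the normal projection onto $M_i$, defined on a tubular neighborhood and extended by zero elsewhere. By (3.1),
$$\widehat m_N:=\widetilde O^N/N=m+N^{-1/2}(\zeta+o(1)).$$
On the event $\{i(m)=i\}$, equation (3.10) gives $\sqrt N\big(\widehat m_N-P_i(\widehat m_N)\big)\to\xi$. The indicator of this event is recoverable. Hence so is $\xi\mathbf 1_{\{i(m)=i\}}$, and therefore $\xi$. This proves (3.9) when $\varphi$ is a function of $\Xi$.

It remains to treat bounded $\varphi$ with $\mathbf E[\varphi\mid\Xi]=0$. We have
$$\big\|\mathbf E[\varphi\mid\widetilde O^N]\big\|_{L^1}=\sup_{|f|\le1}\mathbf E\Big[\varphi\,f\big(R_N(Nm+\sqrt N\zeta,\rho)\big)\Big].$$
Given $(\sigma,\rho)$, the pair $(\vartheta,\zeta)$ has a density on $\mathcal D_\sigma\times E_\sigma$. Apply Lemma A.2, with $\epsilon=N^{-1/2}$, to $\varphi$ times this density. By dominated convergence over $(\sigma,\rho)$, replacing $\zeta$ by $\xi$ inside $f$ changes the expectation by $o(1)$, uniformly in $f$. After this replacement, the argument of $f$ is a function of $\Xi$, so the expectation is zero. This proves (3.9).

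**2.** By Theorem 3.1, there is a coupling in which $(H^N,O^N)=(H,\widetilde O^N)$ with probability tending to one. Let $|\varphi|\le1$. Let $p_N,\tilde p_N$ be the probability mass functions of $O^N,\widetilde O^N$, and let $f_N,\tilde f_N$ be the corresponding conditional means of $\varphi$. Then
$$\sum\tilde p_N|f_N-\tilde f_N|\le\sum|p_Nf_N-\tilde p_N\tilde f_N|+\sum|p_N-\tilde p_N|\to0 .$$
The claim now follows from (3.9).

**3.** Since $o$ is a function of $H$ and of $\Xi$, the two filters agree exactly when $H$ and $\Xi$ are conditionally independent given $o$. This means that $\mathcal L(\Xi\mid H)$ is a function of $o$. That law is determined by $m$, $\operatorname{Cov}(\xi\mid H)$ and $\Gamma_\sigma$. It also determines them, because $\Gamma_\sigma=\bigcap_q(\Gamma_\sigma+q\mathbb Z^{dj})$. ∎

By causality, $\Xi_1,\dots,\Xi_{j-1}$ are recoverable too. Applying (3.9) to bounded functions of these variables shows that they are almost surely functions of $\Xi_j$.

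### 3.3. Optimal control on finite time-horizon

**Theorem 3.3.** *Suppose Assumptions 1–4 hold. Then*
$$\lim_{N\to\infty}U_N=\widetilde U .$$
*The limiting problem has an optimal policy $\gamma$. There are policies $\gamma^N$ for the jump processes such that $J_N(\gamma^N)-U_N\to0$ and the joint law of the controls and the history converges in total variation to that under $\gamma$.*

*Proof.* For a policy $\gamma$ and $u\in\mathcal A^K$, let $\chi_u^\gamma$ be the indicator of the observation sequences along which $\gamma$ selects $u$. Let $\mathbf E^u$ denote expectation under the fixed sequence $u$. By Theorem 3.1,
$$J_N(\gamma)=\sum_{u}\mathbf E^u\big[G^N\chi_u^\gamma(O^N)\big]=\sum_u\mathbf E^u\big[G(H)\,\chi_u^\gamma(\widetilde O^N)\big]+o(1),\tag{3.11}$$
uniformly in $\gamma$.

Let $\mathcal F_j^N$ be generated by the first $j$ blocks of $\widetilde O^N$. Since the construction is causal, the last sum is minimized by backward induction. Put
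$$Z_N^u=\mathbf E^u[G(H)\mid\mathcal F_K^N]\quad(u\in\mathcal A^K),\qquad Z_N^u=\min_{\nu\in\mathcal A}\mathbf E^{(u,\nu)}\big[Z_N^{(u,\nu)}\mid\mathcal F_j^N\big]\quad(u\in\mathcal A^j,\ j<K).$$
The minimum of the sum is $Z_N^\emptyset$. The same recursion with $\mathcal F_j=\sigma(\Xi_j)$ and trivial $\mathcal F_0$ defines variables $Z^u$. It gives $Z^\emptyset=\widetilde U$, and its minimizers form an optimal policy $\gamma$.

We show by backward induction that $Z_N^u\to Z^u$ in $L^1$. For $u\in\mathcal A^K$ this is (3.9). For $u\in\mathcal A^j$, omitting the superscript $(u,\nu)$, we have
$$\big\|\mathbf E[Z_N|\mathcal F_j^N]-\mathbf E[Z|\mathcal F_j]\big\|_{L^1}\le\|Z_N-Z\|_{L^1}+\big\|\mathbf E[Z|\mathcal F_j^N]-\mathbf E[Z|\mathcal F_j]\big\|_{L^1}.$$
The first term tends to zero by induction. The second does so by (3.9), applied to the conditional expectation of $Z$ given $(H,\zeta,\rho)$ up to $t_j$. Taking a minimum over the finite set $\mathcal A$ preserves $L^1$ convergence. Hence $U_N\to\widetilde U$.

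Finally, for each sequence of earlier controls, the decision of $\gamma$ is recoverable and takes finitely many values. With probability tending to one, it therefore equals a function of the blocks of $\widetilde O^N$ observed so far. These functions define $\gamma^N$. The remaining assertions follow from Theorem 3.1 and the decomposition over $u$ used in (3.11). ∎

**Remark 3.4.** Suppose that the initial state is deterministic, $p=0$, and all species are observed. Then $o$ determines $(z(t_j),y(t_j))$, and the Markov property gives $\widetilde U=\overline U$. So the reduced model is correct for fully observed two-scale networks. If there are also no low-copy species, the limit is the open loop value of the rate equation, as in [19].

### 3.4. Optimal control on infinite time-horizon with discounted cost

Let $t_j=jh$ for all $j\ge0$. In (2.1), multiply the $j$th summand by $e^{-\beta t_j}$, where $\beta>0$, sum over all $j$, and drop $\psi$. Denote the resulting values by $U_N^\beta$ and $\widetilde U^\beta$.

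**Theorem 3.5.** *If Assumptions 1–4 hold on every finite time-horizon, then $U_N^\beta\to\widetilde U^\beta$.*

*Proof.* Discarding the stages $j\ge K$ changes the cost of every policy, in both problems, by at most
$$\frac{\sup|r|+h\sup|\phi|}{1-e^{-\beta h}}\,e^{-\beta hK}.$$
The proofs of Theorems 3.1 and 3.3 are unaffected by the weights $e^{-\beta t_j}$, so the truncated values converge. Let $N\to\infty$ and then $K\to\infty$. ∎

### 3.5. Measurement errors

Suppose now that the controller observes $O_j^N+\alpha_N\eta_j$, where the $\eta_j$ are independent standard Gaussian vectors, independent of the process. Write $\eta=(\eta_1,\dots,\eta_j)$.

**Theorem 3.6.** *Suppose Assumptions 1–4 hold. Let $\alpha_N\to\infty$, $\alpha_N/N\to0$ and $\alpha_N/\sqrt N\to\alpha\in[0,\infty]$. Then Theorem 3.2(2) and Theorems 3.3 and 3.5 hold with the limiting observation*
$$\big(m,\ \Pi(\zeta+\alpha\eta)\big)\quad\text{if }\alpha<\infty,\qquad\qquad m\quad\text{if }\alpha=\infty .$$

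*Proof.* Condition on $H$ and put $w=Nm+\sqrt N\zeta$. Round down the coordinates of $w$ in a basis of $\Lambda_\sigma$, and add $a_\sigma$. The resulting sequence has property (A.1), so by Lemma A.1 it may replace $\widetilde O^N$. It differs from $w$ by a bounded vector. Since $\alpha_N\to\infty$, the noisy observation may therefore be replaced, jointly with the history and with total variation error $o(1)$, by the causal observation
$$Nm+\sqrt N\zeta+\alpha_N\eta .$$

Let $\alpha=0$. The last term is $o(\sqrt N)$, so $m$ and $\xi$ are recovered as before. For the converse, integrate out $\eta$ and apply Lemma A.2 on $E_\sigma$. This gives (3.9) for functions of $(H,\zeta)$, with $(m,\xi)$ in place of $\Xi$.

If $0<\alpha<\infty$, we may replace $\alpha_N$ by $\alpha\sqrt N$ with error $o(1)$. If $\alpha=\infty$, we may drop $\sqrt N\zeta$ with error $o(1)$. In both cases the observation becomes $N(m+\epsilon_N\zeta')$ with $\epsilon_N\to0$, where $\zeta'=\zeta+\alpha\eta$ or $\zeta'=\eta$, respectively. Given $H$, the vector $\zeta'$ has a density on $\mathbb R^{dj}$. The proof of (3.9) applies on this space, without rounding, and yields the observation $(m,\Pi\zeta')$.

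The arguments for the filter and the values now carry over. When $\alpha=\infty$, the projection $\Pi$ is a function of $m$, and $\eta$ is independent of the limiting process. So $\Pi\eta$ can be dropped from the filter and from the backward recursion. ∎

## 4. Examples

### 4.1. Birth-death process

Let $x^N(0)=N$, and let each individual give birth at rate $(\theta_2+\theta_1)/2$ and die at rate $(\theta_2-\theta_1)/2$. The growth rate $\theta_1$ and the turnover $\theta_2$ are independent and uniform on $(0,1)$ and $(1,3)$. The population is counted at the times $t_j=j$.

To isolate the role of information, let the controls $\nu=\pm1$ affect only the cost, and take $r=\nu(\theta_2-2)$ and $\phi=\psi=0$. Since $m_i=e^{\theta_1i}-1$, the reduced model learns nothing about $\theta_2$, and $\overline U=0$.

Here $\Gamma_\sigma=\mathbb Z^j$, so the residues carry no information. Since $B(z)=\theta_2z$, the covariance of $\zeta$ is $\theta_2$ times a positive definite matrix depending only on $\theta_1$. The range of $D\Phi_\sigma$ is a line that also depends only on $\theta_1$. Thus $j$ counts are asymptotically equivalent to $\theta_1$ together with $j-1$ independent samples $Y_1,\dots,Y_{j-1}$ from $\mathcal N(0,\theta_2)$. The first count says nothing about the turnover, because its fluctuation cannot be told apart from a change of the growth rate.

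Theorem 3.3 gives
$$\lim_{N\to\infty}U_N=-\sum_{j=2}^{K-1}\mathbf E\,\big|\mathbf E[\theta_2-2\mid Y_1,\dots,Y_{j-1}]\big| .$$
This is negative for $K\ge3$, since the posterior mean of $\theta_2$ given $Y_1$ is strictly increasing in $Y_1^2$. As $K\to\infty$, the limit divided by $K$ tends to $-\mathbf E|\theta_2-2|=-1/2$. This is the cost per stage of a controller who knows $\theta$, although the reduced model regards the measurements as worthless.

For $K\ge3$ the gap persists under measurement errors of size $\alpha\sqrt N$, for any finite $\alpha$. Indeed, for $j=2$ the variance of the one-dimensional variable $\Pi(\zeta+\alpha\eta)$ is still strictly increasing in $\theta_2$.

### 4.2. Hidden gene states

Let a promoter switch on and off at rate $N\kappa$ in each direction. While it is on, a protein is produced at rate $N$, and each protein molecule decays at rate one. Let $\kappa$ take one of two values according to a hidden gene state that changes by slow reactions. Then
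$$F(z)=\tfrac12-z,\qquad B(z)=\tfrac12+z+\frac1{4\kappa}.$$
If the protein is counted and $z(0)$ is known, $m$ is deterministic and $\xi=\zeta$. The covariance of $\xi$ depends on the hidden history. By Theorem 3.2(3), the filter of the reduced model is wrong, even though all parameters are known.

The residues can matter too. Take fast reactions $\emptyset\rightleftharpoons2S$ and slow reactions $A+S\rightleftharpoons A^*$, with one copy of $A$ that is initially unbound and with $z(0)$ known. Suppose that $S$ is counted. Neither $m$ nor the law of $\zeta$ depends on the history. However, $\Lambda_\sigma=2\mathbb Z^j$, and $\rho_i\bmod2$ tells whether $A$ is bound at $t_i$. The limiting controller knows the state of $A$ at every stage, while the controller of the reduced model must act in open loop.

### 4.3. Smooth rates without a limit

**Proposition 4.1.** *There is a model satisfying Assumptions 1–4, except that one rate is $C^\infty$ instead of analytic, for which $U_N$ does not converge.*

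*Proof.* Construct a Cantor set in $[0,1]$ by removing, at step $i\ge1$, an open middle gap of length $4^{-i}$ from each remaining interval. This set has measure $1/2$. Under its normalized Lebesgue measure, the binary address $(b_i)$ of a point consists of independent fair bits.

Let $\epsilon_i=2^{-i^2}$. On each gap of step $i$, place a rescaled copy of a fixed smooth bump, positive inside the gap, with integral $\epsilon_i-\sum_{k>i}\epsilon_k$. The bumps of step $i$ have $C^k$ norm $O(\epsilon_i4^{i(k+1)})$, so the sum of all bumps is smooth. Let $\kappa$ be its primitive with $\kappa(0)=0$. Summing the integrals shows that $\kappa=\sum_ib_i\epsilon_i$ on the Cantor set.

Let $\theta$ be uniform on $(0,1)$, and let $y\in\{0,1\}$ be an independent hidden fair bit that never changes. One species starts from $N$ molecules. It is produced at rate $N(\kappa(\theta)+1+y)$ and removed, when present, at rate $N(1+y)$. It is counted at $t_1=1$. Take $K=2$, $\mathcal A=\{0,1\}$, $r=\mathbf 1_{\{\nu\ne y\}}$ and $\phi=\psi=0$.

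The local limit theorem for differences of Poisson variables gives
$$U_N=1-\tfrac14\|P_0^N-P_1^N\|+o(1),$$
where $P_y^N$ is the law of $\kappa(\theta)+N^{-1/2}(\kappa(\theta)+2+2y)^{1/2}\eta$ and $\eta$ is standard Gaussian. On the gaps $\kappa'>0$, so by Lemma A.2 their contribution to $P_0^N-P_1^N$ tends to zero.

Let $\Delta_\kappa$ be the difference of the centered normal densities with variances $\kappa+2$ and $\kappa+4$. Below, expectations are taken over the Cantor set.

For $N=(\epsilon_i\epsilon_{i+1})^{-1}$, the noise is much smaller than $\epsilon_i$ and much larger than $\epsilon_{i+1}$. The mixtures for different $(b_1,\dots,b_i)$ separate, and the later bits have a negligible effect. Along this sequence,
$$\|P_0^N-P_1^N\|\to\tfrac12\,\mathbf E\|\Delta_\kappa\|_{L^1}.$$

For $N=\epsilon_i^{-2}$, the mixtures for different $(b_1,\dots,b_{i-1})$ separate, while $b_i$ shifts the mean by $N^{-1/2}$. Along this sequence,
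$$\|P_0^N-P_1^N\|\to\tfrac12\,\mathbf E\big\|\tfrac12\Delta_\kappa+\tfrac12\Delta_\kappa(\cdot-1)\big\|_{L^1}.$$
The second limit is strictly smaller, because $\Delta_\kappa$ and its translate have opposite signs on a set of positive measure. ∎

## 5. Conclusions and future directions

Under Assumptions 1–4, the partially observed control problem for a two-scale network has a limit. Its state follows the usual piecewise deterministic process, but its observations also include the normal part of the fluctuations and the residues of the counts. Observing the densities alone is the correct limit when the Gaussian measurement error lies strictly between the orders $\sqrt N$ and $N$. For more precise measurements, the reduced model can overestimate the optimal cost by an amount of order one.

Several cases are not covered. We have not treated intermediate abundance scales, or abundant species that start from density zero. The proof uses finitely many controls and observation times. With a continuum of controls, perturbations of vanishing size might reveal further information at no limiting cost. Finally, we have not obtained a rate of convergence, which would require estimates near the points where the rank of $\Phi_\sigma$ drops.

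## Appendix A. Two technical lemmas

**Lemma A.1.** *Let $\Lambda$ be a lattice spanning a subspace $E$ of a Euclidean space, and let $m\in E$. Let $Y_N$ be random points of a coset $a+\Lambda$ such that*
$$\|\mathcal L(Y_N+v_N)-\mathcal L(Y_N)\|\to0\quad\text{whenever }v_N\in\Lambda,\ |v_N|=o(\sqrt N).\tag{A.1}$$
*Suppose $(Y_N-Nm)/\sqrt N$ converges in law to a centered Gaussian vector $\zeta$. Then $\zeta$ is nondegenerate in $E$. If $Y_N'$ satisfies the same hypotheses with the same coset and the same limit, then $\|\mathcal L(Y_N)-\mathcal L(Y_N')\|\to0$.*

*Proof.* After a translation and a choice of basis, we may assume that $a+\Lambda=\mathbb Z^e$ and $m=0$. Put
$$\omega(\delta)=\limsup_N\ \max_{|v|_\infty\le\delta\sqrt N}\|\mathcal L(Y_N+v)-\mathcal L(Y_N)\| .$$
By (A.1) and a diagonal argument, $\omega(\delta)\to0$ as $\delta\to0$. Total variation is lower semicontinuous under weak convergence, so $\|\mathcal L(\zeta+v)-\mathcal L(\zeta)\|<2$ for all small $v\in\mathbb R^e$. This is impossible for a degenerate Gaussian vector.

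Partition $\mathbb Z^e$ into cubes of side $\ell=\lfloor\delta\sqrt N\rfloor$. Let $p$ be the mass function of $Y_N$, and let $\bar p$ be its average over each cube. Then
$$\sum_x|p(x)-\bar p(x)|\le\ell^{-e}\sum_{|v|_\infty<\ell}\sum_x|p(x)-p(x+v)|\le2^e\omega(\delta)+o(1).$$
The analogous estimate holds for $Y_N'$. For fixed $\delta$, the masses which the two sequences give to each cube converge to the same Gaussian probability. By Scheffé's lemma, the distance between the two averaged laws tends to zero. Now let $\delta\to0$. ∎

**Lemma A.2.** *Let $\mathcal D$ be an open subset of a Euclidean space, and let $\Phi$ be a smooth map from $\mathcal D$ to a Euclidean space $E$ whose rank is locally constant almost everywhere. Let $\Pi(\vartheta)$ be the orthogonal projection onto the orthogonal complement of the range of $D\Phi(\vartheta)$. For every $w\in L^1(\mathcal D\times E)$,*
$$\lim_{\epsilon\to0}\ \sup_{|f|\le1}\Big|\int w(\vartheta,\zeta)\Big[f\big(\Phi(\vartheta)+\epsilon\zeta\big)-f\big(\Phi(\vartheta)+\epsilon\Pi(\vartheta)\zeta\big)\Big]d\vartheta\,d\zeta\Big|=0 .$$

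*Proof.* The supremum is at most $2\|w\|_{L^1}$. By approximation and a partition of unity, we may assume that $w$ is continuous and compactly supported, with $\vartheta$ in a small chart of constant rank.

In this chart there are coordinates $\vartheta=(a,b)$ in which $\Phi=\iota(a)$ for an embedding $\iota$. Let the columns of $\mathsf n(a)$ be a smooth orthonormal basis of the normal space at $\iota(a)$. If the chart is small enough, $\Psi(a,c)=\iota(a)+\mathsf n(a)c$ is a diffeomorphism for small $c$.

Write $\zeta=D\iota(a)\,s+\mathsf n(a)\,t$, so that $\Pi\zeta=\mathsf n(a)t$. The function $\Psi^{-1}(\iota(a)+\epsilon\zeta)$ is smooth in $(\epsilon,a,s,t)$. At $\epsilon=0$ it equals $(a,0)$, and its $\epsilon$-derivative is $(s,t)$. It therefore has the form $(a_\epsilon,\epsilon t_\epsilon)$, where $(a_\epsilon,t_\epsilon)\to(a,t)$ in $C^1$ on compact sets.

Define $S_\epsilon(a,b,s,t)=(a_\epsilon,b,s,t_\epsilon)$. Then
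$$\Phi+\epsilon\zeta=\iota(a_\epsilon)+\epsilon\,\mathsf n(a_\epsilon)t_\epsilon=(\Phi+\epsilon\Pi\zeta)\circ S_\epsilon .$$
Let $\mu$ be the measure $w\,d\vartheta\,d\zeta$, written in these coordinates. The supremum in the statement is at most $\|\mu\circ S_\epsilon^{-1}-\mu\|$. The measure $\mu$ has a continuous, compactly supported density, and $S_\epsilon$ tends to the identity in $C^1$ on a neighborhood of its support. By the change of variables formula, this norm tends to zero. ∎
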